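\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Derivation of the Barrier Surface in the\\ Cooperative Football Differential Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the football differential game, where two pursuers try to stop an evader short of a goal line. Garcia, Casbeer, and Pachter gave its Barrier surface in closed form, for players of equal speed and for faster pursuers. A short, self-contained proof is provided here. The winner is decided by maximizing the smaller of two concave quadratics along the goal line, and the segments of the Barrier surface correspond to the possible locations of the maximizer. In their winning region, and without knowing the evader's heading, faster pursuers achieve point capture in finite time, while pursuers as fast as the evader keep it off the goal line. The published formulas are recovered when each pursuer is first at its own corner of the goal line, a condition which they need but leave unstated. All other configurations are solved in closed form as well.
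\end{abstract}

\section{Introduction} \label{sec:intro}
The first question about a pursuit-evasion conflict is which side can force a win from a given state. Isaacs \cite{Isaacs65} called this the game of kind, and its answer is the Barrier surface that lies between the two winning sets. He also proposed a geometric test: the evader should win when its dominance region, the set of points that it can reach before every pursuer, meets the target. Otherwise, the pursuers should head for the point of that region which is nearest to the target.

This test has since been justified in several settings. Convex targets were treated for one pursuer in \cite{Lee21} and, through the Hamilton-Jacobi-Isaacs equation, for several faster pursuers in \cite{Fu23}. In \cite{Dorothy21} a faster pursuer captures the evader inside a slightly enlarged Apollonius disk; the proof combines a Lyapunov function with an argument that the heading never degenerates. Equal speeds are covered in \cite{Zhao26}, where the pursuers observe the evader's current control, and in \cite{Ivanov26}, where the capture radii are positive.

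Turning the test into an explicit surface is a second task. For fast pursuers with a common speed, Yan, Shi, and Zhong \cite{Yan20} studied a difference of distances along the goal line. Its critical points solve a quartic equation, and a separate monotonicity lemma is required. Garcia, Casbeer, and Pachter \cite{Garcia20} obtained the Barrier surface of the football game for equal speeds (three segments) and for faster pursuers with different speeds (five segments). They use three bisectors or three Apollonius circles and treat the segments one at a time. The dominance test and the range of each segment are asserted there rather than derived.

In this paper we prove both theorems of \cite{Garcia20} from first principles, and both tasks become short. First, we use squared distances. The only functions to be maximized are then concave quadratics in one variable, and a single derivative gives every segment of both theorems, together with its range. Second, we cut the goal line into two parts, one for each pursuer. Guarding a part takes one differential inequality, and capture by a faster pursuer takes one more. The formulas of \cite{Garcia20} are false for some positions of the pursuers; we identify the missing condition and also give the Barrier surface when it fails.

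The dominance test and the two aiming rules used below are due to Isaacs; for the rule of Section \ref{sec:FP} see also \cite{Bopardikar11}. The concavity of the squared form is also used in \cite{Zhao26}, to show that dominance regions are convex. The contribution here is the shorter proof, which relies on none of the cited results.

Section \ref{sec:Problem} states the game and reduces it to the goal line. Sections \ref{sec:ss} and \ref{sec:FP}, which are independent of each other, treat equal speeds and faster pursuers. Section \ref{sec:concl} concludes.

\section{The Football Differential Game} \label{sec:Problem}
The evader $E=(x_E,y_E)$ and the pursuers $P_i=(x_i,y_i)$, $i=1,2$, move in the field $\Omega=[0,\bar{x}]\times[0,\infty)$, where $\bar x>0$. They choose their headings freely, so their paths are Lipschitz with
\begin{align*}
|\dot E|=v_E, \qquad |\dot P_i|=v_i, \qquad \gamma_i:=v_E/v_i\in(0,1].
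\end{align*}
Relations between time derivatives hold almost everywhere. The proofs are unchanged if the players may also slow down. The state is $\mathbf{x}=(E,P_1,P_2)$. A strategy may use present and past positions, but not the opponent's current heading.

Play stops when $E$ reaches the goal line $G=[0,\bar{x}]\times\{0\}$ or is captured, $E=P_i$. Neither holds in the initial states that we consider. The evader \emph{wins} if it can guarantee reaching $G$ uncaptured, and the pursuers \emph{win} if they can guarantee that $E$ never reaches $G$. The Barrier surface is the common boundary of the two winning sets. A \emph{Barrier function} is a function $B$ such that the evader wins where $B>0$, the pursuers win where $B<0$, and $B=0$ is the Barrier surface.

For a point $z$ of the plane let
\begin{align}
q_i(z)=\gamma_i^2|z-P_i|^2-|z-E|^2. \label{eq:q}
\end{align}
This is a concave function of $z$, positive where $E$ can arrive before $P_i$. We write $q_i(s)$ when $z=(s,0)$, and define
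\begin{align}
m(s)=\min\{q_1(s),q_2(s)\}, \quad V(\mathbf{x})=\max_{0\le s\le\bar{x}} m(s). \label{eq:V}
\end{align}
We will show that $V$ is a Barrier function. Only the claims about $V>0$ and $V<0$ need proof. Indeed, $V$ is continuous and depends on $y_E>0$ only through the additive term $-y_E^2$, so $\{V=0\}$ is the common boundary of $\{V>0\}$ and $\{V<0\}$.

\begin{lemma} \label{lem:split}
If $V>0$, the evader wins. If $V<0$, then $G=S_1\cup S_2$, where $S_i$ is a closed interval, possibly empty, on which $q_i<0$.
\end{lemma}
\textit{Proof}. If $V>0$, let $E$ run straight to a point $z\in G$ where both $q_i$ are positive. Up to and including its arrival,
\begin{align*}
\gamma_i|z-P_i(t)| &\ge \gamma_i|z-P_i(0)|-v_Et\\
&>|z-E(0)|-v_Et=|z-E(t)|.
\end{align*}
Since $\gamma_i\le1$, this gives $P_i(t)\ne E(t)$.

If $V<0$, the sets $J_i=\{z\in G: q_i(z)\ge0\}$ are disjoint, and by concavity they are closed intervals. If some $J_i$ is empty, take $S_i=G$ and leave the other part empty. Otherwise, cut $G$ strictly between $J_1$ and $J_2$, and let $S_i$ be the part that misses $J_i$. \ $\square$

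Next we evaluate $V$. From \eqref{eq:q},
\begin{align}
\tfrac12 q_i'(s)=x_E-\xi_i(s), \quad \xi_i(s):=(1-\gamma_i^2)s+\gamma_i^2x_i. \label{eq:dq}
\end{align}
If $\gamma_i<1$, the parabola $q_i(s)$ has its vertex where $\xi_i(s)=x_E$. There $s-x_i=(x_E-x_i)/(1-\gamma_i^2)$ and $s-x_E=\gamma_i^2(s-x_i)$, so its maximum is
\begin{align}
H_i=\frac{\gamma_i^2}{1-\gamma_i^2}(x_E-x_i)^2+\gamma_i^2y_i^2-y_E^2. \label{eq:H}
\end{align}
Choose $0=s_0\le\dots\le s_k=\bar{x}$ and indices $i_j$ such that $m=q_{i_j}$ on $[s_{j-1},s_j]$. The polynomial $q_1-q_2$ has degree at most two and does not involve $E$. Hence, $k\le3$ pieces suffice, and they depend only on the pursuers.

\begin{lemma} \label{lem:max}
Let $a_j=\xi_{i_j}(s_{j-1})$ and $b_j=\xi_{i_j}(s_j)$ for $1\le j\le k$, and let $b_0=-\infty$, $a_{k+1}=\infty$. Then
\begin{align}
V=\begin{cases}
m(s_j), & \text{if } b_j\le x_E\le a_{j+1},\ \ 0\le j\le k,\\
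H_{i_j}, & \text{if } a_j<x_E\le b_j,\ \ 1\le j\le k,
\end{cases} \label{eq:rule}
\end{align}
and these ranges cover all values of $x_E$.
\end{lemma}
\textit{Proof}. In the first case, \eqref{eq:dq} shows that $q_{i_j}$ is nondecreasing to the left of $s_j$ (if $j>0$) and $q_{i_{j+1}}$ is nonincreasing to its right (if $j<k$). Both are at least $m$ and equal $m$ at $s_j$, so $s_j$ maximizes $m$ on $[0,\bar x]$. In the second case $\gamma_{i_j}<1$, and the vertex of $q_{i_j}\ge m$ lies in $[s_{j-1},s_j]$, where $q_{i_j}=m$. The ranges form a chain from $-\infty$ to $\infty$. \ $\square$

It remains to show that, when $V<0$, each $P_i$ can keep $E$ out of $S_i$. The headings that we use are smooth functions of $(E,P_i)$ for $E\ne P_i$, so against any path of $E$ they define a unique path up to capture. We may ignore the boundary of $\Omega$ in doing so, because a pursuer can compute its path $P(t)$ in the whole plane and actually follow its image under the folding map
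\begin{align*}
(x,y)\mapsto\big(\operatorname{dist}(x,2\bar{x}\mathbb{Z}),\,|y|\big)\in\Omega.
\end{align*}
This map is piecewise linear with slopes $\pm1$ in each coordinate, so it preserves speed. It fixes $\Omega$, so capture occurs no later than it would along $P(t)$.

Finally, the formulas of \cite{Garcia20} describe the configurations in which $P_1$ is first at the left corner and $P_2$ is first at the right corner, ties allowed:
\begin{align}
q_1(0)\le q_2(0), \qquad q_2(\bar{x})\le q_1(\bar{x}). \label{eq:C}
\end{align}
This condition involves only the pursuers. Remark 1 shows that those formulas cannot do without it.

\section{Same Speed Players} \label{sec:ss}
Let $\gamma_1=\gamma_2=1$. Here a win of the pursuers need not end in capture, since an evader located above both of them can run upward forever.

\begin{theorem} \label{th:ss}
Suppose that all players have the same speed.

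(a) For all positions of the pursuers, $V$ is a Barrier function, given in closed form by \eqref{eq:rule}.

(b) If $x_1<x_2$ and \eqref{eq:C} holds, then $V$ equals $B_1$ for $x_E\le x_1$, $B_2$ for $x_1<x_E<x_2$, and $B_3$ for $x_E\ge x_2$, where
\begin{align*}
B_1&=x_1^2+y_1^2-x_E^2-y_E^2,\\
B_2&=(x_1-x_I)^2+y_1^2-(x_E-x_I)^2-y_E^2,\\
B_3&=(x_2-\bar{x})^2+y_2^2-(x_E-\bar{x})^2-y_E^2,
\end{align*}
and $x_I=\frac{x_2^2+y_2^2-x_1^2-y_1^2}{2(x_2-x_1)}$.
\end{theorem}
\textit{Proof}. (a) By Lemma \ref{lem:split} we may assume that $V<0$. Fix $i$ and write $P=P_i$, $r=|E-P|$, and $u=(E-P)/r$. Initially, the compact set $S_i$ lies in the open half-plane $q_i<0$, which is bounded by the bisector of $E$ and $P$. This half-plane is an increasing union of open disks tangent to the bisector at the midpoint of $E$ and $P$. One of these disks, of radius $\rho$, therefore contains $S_i$. In this part of the proof we take its center as the origin.

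The signed distance from the origin to the current bisector is
\begin{align*}
h=u\cdot\frac{E+P}{2}=\frac{|E|^2-|P|^2}{2r}, \qquad h(0)=\rho.
\end{align*}
Let $P$ head for the point $T=hu$ of the bisector; note that $|T-P|=|T-E|\ge r/2$. Differentiating $2rh=|E|^2-|P|^2$ and using $\dot r=u\cdot(\dot E-\dot P)$, we get
\begin{align*}
r\dot h&=(T-P)\cdot\dot P+(E-T)\cdot\dot E\\
&\ge v_E\big(|T-P|-|T-E|\big)=0.
\end{align*}
Hence, $|E|\ge u\cdot E=h+r/2\ge\rho$, and $|E|\ge\rho$ also at the instant of capture, by continuity. Thus $E$ never enters $S_i$, and together the two pursuers keep it out of $G$.

(b) Since $q_1-q_2=2(x_2-x_1)(s-x_I)$, condition \eqref{eq:C} says that $0\le x_I\le\bar{x}$. Then $m=q_1$ on $[0,x_I]$ and $m=q_2$ on $[x_I,\bar{x}]$. Lemma \ref{lem:max} applies with $a_j=b_j=x_j$, and it gives the values $q_1(0)=B_1$, $q_1(x_I)=B_2$, and $q_2(\bar{x})=B_3$. \ $\square$

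\begin{corollary}
In Theorem \ref{th:ss}(b), fix the pursuers. The cross-section of the Barrier surface consists of at most three circular arcs, centered at $(0,0)$, $(x_I,0)$, and $(\bar{x},0)$. \ $\square$
\end{corollary}

\section{Faster Pursuers} \label{sec:FP}
We now turn to the main result of \cite{Garcia20}.

\begin{theorem} \label{th:FP}
Suppose that $\gamma_1,\gamma_2<1$.

(a) For all positions of the pursuers, $V$ is a Barrier function, given in closed form by \eqref{eq:rule}. If $V<0$, the pursuers can force capture in finite time, away from $G$.

(b) If $\gamma:=v_1/v_2<1$ and \eqref{eq:C} holds, then
\begin{align}
B=\begin{cases}
B_1, & \text{if } x_E\le\xi_1(0),\\
B_2, & \text{if } \xi_1(0)<x_E\le\xi_1(x_I),\\
B_3, & \text{if } \xi_1(x_I)<x_E\le\xi_2(x_I),\\
B_4, & \text{if } \xi_2(x_I)<x_E\le\xi_2(\bar{x}),\\
B_5, & \text{if } x_E>\xi_2(\bar{x})
\end{cases} \label{eq:BFP}
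\end{align}
is a Barrier function, where $\xi_i$ is given by \eqref{eq:dq},
\begin{align*}
B_1&=\gamma_1^2(x_1^2+y_1^2)-x_E^2-y_E^2,\\
B_2&=\gamma_1^2(x_E-x_1)^2+(1-\gamma_1^2)(\gamma_1^2y_1^2-y_E^2),\\
B_3&=\gamma_1^2\big((x_1-x_I)^2+y_1^2\big)-(x_E-x_I)^2-y_E^2,\\
B_4&=\gamma_2^2(x_E-x_2)^2+(1-\gamma_2^2)(\gamma_2^2y_2^2-y_E^2),\\
B_5&=\gamma_2^2\big((x_2-\bar{x})^2+y_2^2\big)-(x_E-\bar{x})^2-y_E^2,
\end{align*}
and
\begin{align*}
x_I=\frac{x_1\!-\!\gamma^2x_2+\sqrt{\gamma^2(x_1\!-\!x_2)^2-(1\!-\!\gamma^2)(y_1^2\!-\!\gamma^2y_2^2)}}{1-\gamma^2}.
\end{align*}
\end{theorem}
\textit{Proof}. (a) By Lemma \ref{lem:split} we may assume that $V<0$. Fix $i$ and write $P=P_i$, $r=|E-P|$, and $u=(E-P)/r$. Completing the square in \eqref{eq:q} shows that $\{q_i\ge0\}$ is the disk with center $(E-\gamma_i^2P)/(1-\gamma_i^2)$ and radius $\gamma_ir/(1-\gamma_i^2)$. For a unit vector $n$, the minimum of $n\cdot z$ over this disk is
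\begin{align*}
h=\frac{n\cdot(E-\gamma_i^2P)-\gamma_ir}{1-\gamma_i^2}.
\end{align*}
The initial disk and $S_i$ are disjoint compact convex sets, so we can fix $n$ with $n\cdot z<h(0)$ for all $z\in S_i$.

Let $P$ move in the direction $w=u-\gamma_in$, which points to the place where this minimum is attained. Since $u$ and $n$ are unit vectors, $|n-\gamma_iu|=|w|\ge1-\gamma_i$. Using $\dot r=u\cdot(\dot E-\dot P)$, we get
\begin{align*}
(1-\gamma_i^2)\dot h&=\gamma_iw\cdot\dot P+(n-\gamma_iu)\cdot\dot E\\
&\ge(\gamma_iv_i-v_E)|w|=0.
\end{align*}
The disk always contains $E$, so $n\cdot E\ge h\ge h(0)$ and $E$ never enters $S_i$. Together the two pursuers keep it out of $G$. Moreover, until capture the nonnegative quantity $N=r-\gamma_i\,n\cdot(E-P)$ satisfies
\begin{align*}
\dot N=w\cdot(\dot E-\dot P)\le-(1-\gamma_i)(v_i-v_E)<0,
\end{align*}
so capture occurs in finite time.

(b) The quadratic
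\begin{align*}
(q_1-q_2)/\gamma_1^2=(s-x_1)^2+y_1^2-\gamma^2\big((s-x_2)^2+y_2^2\big)
\end{align*}
has leading coefficient $1-\gamma^2>0$. By \eqref{eq:C} it is nonpositive at $0$ and nonnegative at $\bar{x}$. So its roots are real, the smaller is at most $0$, and the larger, which is $x_I$, lies in $[0,\bar{x}]$. Hence, $m=q_1$ on $[0,x_I]$ and $m=q_2$ on $[x_I,\bar{x}]$. By Lemma \ref{lem:max}, the values of $V$ on the five ranges in \eqref{eq:BFP} are
\begin{align*}
q_1(0),\quad H_1,\quad q_1(x_I),\quad H_2,\quad q_2(\bar{x}).
\end{align*}
These are $B_1$, $B_2/(1-\gamma_1^2)$, $B_3$, $B_4/(1-\gamma_2^2)$, and $B_5$. Thus $B$ and $V$ have the same sign. \ $\square$

\begin{corollary}
In Theorem \ref{th:FP}(b), fix the pursuers. The cross-section of the Barrier surface consists of arcs of three circles, centered at $(0,0)$, $(x_I,0)$, and $(\bar{x},0)$, alternating with arcs of the hyperbolas $H_1=0$ and $H_2=0$. Some arcs may be empty, and $H_i=0$ is a pair of lines if $y_i=0$. \ $\square$
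\end{corollary}

\textit{Remark 1}. Parts (b) of the two theorems are the formulas of \cite{Garcia20}, where \eqref{eq:C} is not stated. It cannot be dropped. At $x_E=0$ those formulas give $q_1(0)$, whereas Lemma \ref{lem:max} gives $V=m(0)$. If $q_2(0)<q_1(0)$, these have opposite signs for an interval of values of $y_E$. The same happens at $x_E=\bar{x}$ if $q_1(\bar{x})<q_2(\bar{x})$ and $x_2<\bar x$.

For faster pursuers this can occur even when $x_1<x_2$ and $0<x_I<\bar{x}$. Take $\bar{x}=10$, $\gamma_1=\frac12$, $\gamma_2=\frac14$, $P_1=(6,1)$, and $P_2=(9,2)$, so that $x_I=7$. At $E=(1,\frac52)$, formula \eqref{eq:BFP} gives $B_1=2>0$. Yet $V\le H_2=\frac{64}{15}-6<0$, and the evader is captured. Here $P_1$ is first only on $[3,7]$, and \eqref{eq:rule} with $k=3$ gives the correct Barrier surface, which has seven segments.

\textit{Remark 2}. The proof applies to any finite number of pursuers with $\gamma_i\le1$, with $m=\min_iq_i$. Lemma \ref{lem:max} holds for every $k$. In Lemma \ref{lem:split}, if the intervals $J_i$ have no common point, then one is empty or two are disjoint, so at most two pursuers have anything to guard.

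\section{Conclusions} \label{sec:concl}
The Barrier surface of the cooperative football differential game was derived from one scalar maximization along the goal line. Its circular segments arise when the maximizer is a corner or a point that both pursuers reach together, and its hyperbolic segments arise when the maximizer is the vertex of a parabola. The winning sets were verified with explicit strategies, for equal speeds and for faster pursuers. The result agrees with the formulas of \cite{Garcia20} under condition \eqref{eq:C} and replaces them when that condition fails.

\end{document}
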